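# Scheduling Pipelined Operator Trees: A Faster Approximation Scheme and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to assign the $n$ operators of a pipelined operator tree to $p$ identical processors so that the largest load, communication included, is minimized. Chekuri, Hasan and Motwani obtained performance ratios of 3.56 and 2.87. Bodlaender, Schuurman and Woeginger later reached $1+\epsilon$ in time polynomial in $n$, with a degree that depends on $\epsilon$.

We give two deterministic algorithms. The first has ratio $4/3+\epsilon$ and runs in time $n(\epsilon^{-1}\log n)^{O(1)}$ for every $p$. The second has ratio $1+\epsilon$ and only *adds* $p^{O(1/\epsilon)}+2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ to this time. Even for paths, no approximation scheme runs in time $f(\epsilon)n^{O(1)}$ unless FPT = W[1]. Under the Satisfiability Hypothesis, the exponent of $p$ in our bound cannot be lowered to $O((1/\epsilon)^{1-\gamma})$ for any $\gamma>0$.

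## 1 Introduction

Spreading a database query over several processors divides its work, but it also creates work, since tuples must be sent and received. In *Pipelined Operator Tree* (POT) scheduling [HM94, CHM95], a query is a tree of operators that run simultaneously. A processor pays for its own operators and for every edge that joins one of them to an operator elsewhere. The goal is to minimize the largest load. The problem is NP-hard, and an algorithm is judged by its running time and by its *performance ratio*, the worst-case quotient of its response time and the optimum.

Chekuri, Hasan and Motwani [CHM95] achieved ratio 3.56 in time $O(n\log n)$. Their main theorem gives ratio $2.87(1+\epsilon)$ in time $O(\epsilon^{-1}np\log n)$. The best later result we know of is the approximation scheme of Schuurman and Woeginger [SW00] and Bodlaender, Schuurman and Woeginger [BSW12], which also covers graphs of bounded treewidth. The ratio $1+\epsilon$ is therefore known, at the cost of a polynomial in $n$ whose degree depends on $\epsilon$. This paper is about the time needed to attain it.

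Our main result is a scheme for trees with ratio $1+\epsilon$ and running time
$$n(\epsilon^{-1}\log n)^{O(1)}+p^{O(1/\epsilon)}+2^{O(\epsilon^{-1}\log^2(1/\epsilon))}.$$
The term containing $n$ has no $\epsilon$ in its exponent. For fixed $\epsilon$, the time is nearly linear whenever $p\le n^{c\epsilon}$, where $c>0$ is an absolute constant. For arbitrary $p$, we obtain ratio $4/3+\epsilon$ using the first term alone.

We also prove that the middle term is close to optimal under the Satisfiability Hypothesis, and that time $f(\epsilon)n^{O(1)}$ is impossible unless FPT = W[1]. This separates POT from scheduling without communication, where such a running time is possible [AAWY98] and the lower bounds concern only $f$ [CJZ18].

We borrow several ideas. Cutting the tree first and scheduling the fragments afterwards is the approach of [CHM95]. Guessing the optimum and separating large jobs from small ones is due to Hochbaum and Shmoys [HS87]. Dynamic programming over the numbers of fragments of each rounded size appears in [BSW12], and in the work of Feldmann and Foschini [FF15] on balanced partitions. Rounding partial sums along a shallow decomposition follows Lampis [Lam14].

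Standard rounding produces $\Theta(\epsilon^{-1}\log(1/\epsilon))$ sizes, and an exact counter for each puts that number in the exponent. Our new ingredients are that $O(1/\epsilon)$ exact counters suffice (Lemma 6), that counters are needed in only a small part of the decomposition (Lemma 2), and a reduction that encodes vectors in a path (Lemma 8).

Section 2 fixes the model, and Section 3 develops the tools common to both algorithms. Section 4 presents RoundedCuts, with ratio $4/3+\epsilon$. Section 5 refines it into CountedCuts, with ratio $1+\epsilon$. Section 6 treats bounded treewidth and spare processors, Section 7 proves the lower bounds, and Section 8 lists open questions.

## 2 The Scheduling Model

An operator tree $T=(V,E)$ has $n$ nodes, positive node weights $t_i$ and positive edge weights $c_e$. We write $t(S)=\sum_{i\in S}t_i$ and $W=t(V)$. We may assume $2\le p\le n$, and we take $0<\epsilon\le1/2$. Running times count arithmetic operations and comparisons. The definitions below apply to any graph.

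**Definition 1** A *schedule* assigns each node to one of $p$ processors. The *load* of a processor holding the set $S$ is $t(S)$ plus the weight of the edges leaving $S$. The *response time* is the largest load, and $L_{\rm OPT}$ is its minimum over all schedules.

**Definition 2** A *fragmentation* is a set $C\subseteq E$ of *cut* edges. Its *fragments* are the components of $(V,E\setminus C)$. The *size* of a fragment $F$ is
$$s(F)=t(F)+\sum_{e\in C}|e\cap F|\,c_e .$$

When whole fragments are assigned to processors, each load is at most the sum of the sizes assigned. Equality holds for the *natural* fragmentation of a schedule, which cuts exactly the edges between different processors.

**Definition 3** A multiset of numbers *fits in* $x$ if it can be distributed over $p$ processors with sum at most $x$ on each.

We often add numbers to a partial assignment *greedily*, each to a least loaded processor. Suppose the added numbers are at most $y$, and all numbers, old and new, sum to at most $pz$. Then every processor that receives a new number ends with load at most $z+y$. We call this the *greedy bound*. The LPT rule [Gra69] places all numbers greedily in decreasing order.

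## 3 POT Scheduling by Clusters

### 3.1 Definitions and Earlier Results

We call a tree *monotone* if, for every edge $e$ and each endpoint $i$ of $e$,
$$c_e\le t_i+\sum_{e'\ni i,\ e'\ne e}c_{e'}. \tag{1}$$

**Definition 4** For $X\subseteq E$, let $V(X)$ be the set of endpoints of its edges. The *interior* $I(X)$ consists of the nodes of $V(X)$ all of whose edges lie in $X$. The *boundary* is $\partial X=V(X)\setminus I(X)$.

A *hierarchy* is a rooted binary tree of edge sets called *clusters*. Its root is $E$, its leaves are the single edges, and every other cluster, like the root, is the disjoint union of its two children.

We use three known results.

* **Monotone trees** [HM94; CHM95, Section 3.1]. By contracting edges, any operator tree can be made monotone in linear time without changing $L_{\rm OPT}$. A schedule for the new tree gives one for the old tree with the same loads.
* **Top trees** [AHLT05]. Every tree with at least one edge has a hierarchy of height $H=O(\log n)$ in which $|\partial X|\le2$ for all clusters. It can be built in time $O(n\log n)$.
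* **Independent jobs** [JR23]. For $N$ jobs on identical processors, a schedule within a factor $1+1/k$ of the optimal makespan can be found in time $2^{O(k\log^2k)}+O(N)$.

Through Section 5, $T$ is monotone and has at least one edge, and such a hierarchy is fixed. Put
$$k=\lceil30/\epsilon\rceil,\qquad\delta=1/k,\qquad\Lambda=1+12\delta .$$

Since $W/p\le L_{\rm OPT}\le W$, one of the $O(k\log p)$ values $B=(1+\delta)^iW/p$, for $0\le i\le\lceil\log_{1+\delta}p\rceil$, satisfies $L_{\rm OPT}\le B\le(1+\delta)L_{\rm OPT}$. We call it the *right guess*. Our algorithms try all these values and return the best schedule found.

Within a trial, all weights are divided by $B$. Thus $W\le p$ in every trial, and $L_{\rm OPT}\le1$ for the right guess.

### 3.2 Light Clusters

**Definition 5** A cluster $X$ is *light* if $t(I(X))\le\delta^2$, and *heavy* otherwise.

Clusters of equal depth have disjoint interiors, so at most $(H+1)pk^2$ clusters are heavy. A fragment inside a light cluster may still be large because of its cut edges. We show that such fragments can be avoided.

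**Lemma 1** *Let $S$ be a connected set of nodes in a monotone tree. The weight of any edge $e$ leaving $S$ is at most $t(S)$ plus the weight of the other edges leaving $S$.*

**Proof:** We use induction on $|S|$. Apply (1) at the endpoint $i\in S$ of $e$. Every other edge at $i$ either leaves $S$ or enters a component of $S-i$. Bound each edge of the second kind by the induction hypothesis for its component. ∎

**Lemma 2** *For the right guess, there is a fragmentation $C^*$ whose sizes fit in $1+10\delta$ and in which every fragment contained in the interior of a light cluster has size at most $\delta/2$.*

**Proof:** Start with the natural fragmentation of an optimal schedule. Its sizes fit in 1.

A *region* is a component of the subgraph induced by $I(X)$, where $X$ is a maximal light cluster. Every fragment contained in the interior of a light cluster lies in a region. Maximal light clusters are edge-disjoint, so regions are disjoint. The neighbors of a region of $X$ lie in $\partial X$, and hence belong to no region. Thus a region has at most two neighbors, and no edge touches two regions.

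Suppose a region $S$ contains a fragment $F$ with $s(F)>\delta/2$. Each edge leaving $F$ leads to its own component of $T-F$. By Lemma 1, the edges leading to components contained in $S$ weigh at most $t(S\setminus F)$ in total. Every other component contains a neighbor of $S$, so there are at most two others.

If there are none, then $s(F)\le\delta^2$. If there is one, its complement is a connected subset of $S$ with a single leaving edge. That edge weighs at most $\delta^2$ by Lemma 1, and $s(F)\le2\delta^2$. Both cases contradict $s(F)>\delta/2$.

Hence $S$ has two neighbors $u,v$, and the path $P$ between them passes through $F$. The two edges of $P$ that leave $F$ weigh more than $\delta/2-\delta^2$ together. Any two edges of $P$ differ in weight by at most $\delta^2$: apply Lemma 1 to the part of $T$ between them, which lies in $S$. Therefore every edge of $P$ weighs more than
$$\tfrac12(\delta/2-3\delta^2)\ge\delta/5 .$$

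We *repair* $S$ by cutting, among the edges that touch $S$, only the edge $g$ of $P$ at $v$. The fragments inside $S$ disappear, and all of $S$ joins the fragment of $u$. The only other fragment affected is that of $v$.

Before the repair, the fragments of $u$ and $v$ were distinct, and each paid for an edge of $P$. They remain distinct, and each now pays for $g$ and for no other edge touching $S$. So each grows by at most $2\delta^2$. This is at most $10\delta$ times the weight of the edge of $P$ for which it used to pay.

Repair all such regions. Different repairs involve disjoint sets of edges, so their increases are charged to different terms of the original sizes. Each surviving fragment therefore grows by a factor of at most $1+10\delta$. We leave it on its processor. ∎

### 3.3 Rounded Labels

Let $\mu=\delta/(4(n+2|E|))$ and $\eta=\delta/(2(H+1))$. The *grid* consists of 0 and the numbers $\mu(1+\eta)^i$ for integers $i\ge0$. To *round* is to move up to the nearest grid point. If $x=0$ or $x\ge\mu$, rounding increases $x$ by a factor of at most $1+\eta$. Note that $(1+\eta)^{H+1}\le1+\delta$. The number of grid points up to $2pk$ is
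$$D=O(k(H+1)\log(nk))=(k\log n)^{O(1)}.$$

Let $t^+$ and $c^+$ be the weights increased by $\mu$, and let $s^+$ denote sizes under these weights. In any fragmentation, the differences $s^+(F)-s(F)$ sum to at most $\delta/4$.

**Definition 6** For a cluster $X$ and a set $C\subseteq X$, the *parts* are the components of $(V(X),X\setminus C)$. A part is *open* if it meets $\partial X$, and *closed* otherwise. Each part receives a *label* as follows.

* If $X=\{e\}$, take $t^+(Q\cap I(X))$ for the part $Q$, add $c_e^+$ if $e\in C$, and round.
* If $X$ has children $Y$ and $Z$, the closed parts of $C\cap Y$ and $C\cap Z$ remain parts and keep their labels. Every other part $Q$ is a union of open parts of the children. Add their labels and the weights $t^+$ of the nodes of $Q$ in $I(X)\setminus(I(Y)\cup I(Z))$, and round.

A closed part that is not inherited from a child *closes at* $X$.

A closed part is a fragment, contained in $I(X)$, of every fragmentation that agrees with $C$ on $X$. At the root all parts are closed. Each term of $s^+(F)$ enters the label $\lambda(F)$ exactly once and undergoes at most $H+1$ roundings. Hence
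$$s(F)\le\lambda(F)\le(1+\delta)s^+(F). \tag{2}$$

**Lemma 3** *For the right guess, the labels of the fragments of $C^*$ fit in $\Lambda$. For every cluster $X$, all parts of $C^*\cap X$ have label at most $\Lambda$. If $X$ is light, the closed parts have label at most $\delta$.*

**Proof:** By Lemma 2 and (2), the labels fit in $(1+\delta)(1+10\delta+\delta/4)\le\Lambda$. The label of a part is at most that of the fragment containing it. A closed part of a light cluster has label at most $(1+\delta)(\delta/2+\delta/4)\le\delta$. ∎

We also keep statistics of the closed parts. Let $g$ be a function of the label whose values are 0 or at least $\mu$. Its *exact total* at $X$ is its sum over the closed parts. Its *rounded total* at $X$ is obtained by adding the rounded totals of the children, if any, to the values of $g$ on the parts that close at $X$, and then rounding. As in (2),
$$\text{exact total}\le\text{rounded total}\le(1+\delta)\cdot\text{exact total}. \tag{3}$$

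**Definition 7** The *frontier* of $C\subseteq X$ is the partition of $\partial X$ given by the open parts, together with their labels. A *key* consists of the frontier and certain exact or rounded totals, which each algorithm specifies.

The children $Y,Z$ of $X$ share only boundary nodes. The nodes that become interior at $X$ are those of $(\partial Y\cup\partial Z)\setminus\partial X$. This gives the *composition property*: the keys at $Y$ and $Z$ determine both the key at $X$ and all labels created at $X$.

Both algorithms build, for each cluster, a table with at most one *entry* $C\subseteq X$ per key. The *candidates* at a leaf $\{e\}$ are $\emptyset$ and $\{e\}$. At any other cluster they are the unions of one entry from each child, each union stored as a pair of pointers.

## 4 The RoundedCuts Algorithm

LPT does well if the total size is small and there are not too many big fragments. A single count captures the second condition. Define
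$$\varphi(x)=\begin{cases}0&\text{if }x\le\Lambda/3,\\1&\text{if }\Lambda/3<x\le2\Lambda/3,\\2&\text{if }x>2\Lambda/3.\end{cases}$$
The key in this section is the frontier together with the rounded total of the labels.

**The RoundedCuts Algorithm:**
**Input:** A scaled monotone tree, its hierarchy, $p$ and $k$.
**Output:** A fragmentation, or failure.

1. **for** each cluster $X$, children first, **do**
   * form all candidates;
   * discard those with a label above $\Lambda$ or a rounded total above $(1+\delta)\Lambda p$;
   * for each remaining key, keep a candidate with the least exact total of $\varphi$.
2. **return** a root entry whose total of $\varphi$ is at most $2p$, if there is one.

**Lemma 4** *For the right guess, RoundedCuts returns a fragmentation.*

**Proof:** We claim that the table of each $X$ has an entry with the key of $C^*\cap X$ and no larger total of $\varphi$. At a leaf, $C^*\cap X$ is itself a candidate. Elsewhere, take the union of the two entries given by induction. By the composition property, it has the required key and creates the same labels at $X$ as $C^*\cap X$ does. In both cases, Lemma 3 and (3) show that the candidate is not discarded. The claim follows.

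For $x>0$ we have $\varphi(x)<3x/\Lambda$. Labels that sum to at most $\Lambda$ therefore contribute at most 2 to the total of $\varphi$. By Lemma 3, the total for $C^*$ is at most $2p$. ∎

**Lemma 5** *LPT schedules any fragmentation returned by RoundedCuts with response time at most $(4/3+\delta)\Lambda$.*

**Proof:** By (2) and (3), each size is at most $\Lambda$, and the sizes sum to at most $(1+\delta)\Lambda p$. Suppose $a$ sizes have $\varphi=2$ and $b$ have $\varphi=1$. Since $\varphi$ is nondecreasing, $2a+b\le2p$.

The first $a$ fragments go to distinct processors. When one of the next $b$ is placed, fewer than $2(p-a)$ of them have been placed before it. So one of the other $p-a$ processors holds at most one of them and has load at most $2\Lambda/3$. The new load is thus at most $4\Lambda/3$. For the remaining fragments, the greedy bound gives $(1+\delta)\Lambda+\Lambda/3$. ∎

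**Theorem 1** *On operator trees, RoundedCuts followed by LPT has performance ratio at most $4/3+\epsilon$ and runs in time $n(\epsilon^{-1}\log n)^{O(1)}$.*

**Proof:** Including the error of the guess, the ratio is at most
$$(4/3+\delta)(1+12\delta)(1+\delta)\le4/3+20\delta\le4/3+\epsilon .$$
There are $O(n)$ clusters, each with at most $2D^3$ keys and $O(D^6)$ candidates. Processing a candidate takes time $(k\log n)^{O(1)}$. Recovering the fragmentation and running LPT takes time $O(n\log n)$, and there are $O(k\log p)$ trials. ∎

For comparison, $4/3$ is already the limiting ratio of LPT on jobs that do not communicate [Gra69].

## 5 The CountedCuts Algorithm

To get below $4/3$, we record more about the labels.

**Definition 8** A number in $(0,2]$ is *small* if it is at most $\delta$, and *large* otherwise. The *coarse classes* are the intervals $(i\delta,(i+1)\delta]$ for $1\le i<2k$. Coarse class $i$ is divided into $\lceil k/i\rceil$ intervals of equal length, called *fine classes*.

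Two numbers in the same coarse class differ by at most $\delta$. Two numbers in the same fine class differ by a factor of at most $1+\delta$. There are $K=O(k\log k)$ fine classes.

Coarse counts alone are too weak, since a number can almost double within its coarse class. Approximate fine counts alone are also too weak, since they may fail to distinguish $p$ fragments of size 1 from $p+1$. The next lemma shows that the two together are enough.

**Lemma 6** *Let $A$ and $A'$ be multisets of numbers in $(0,2]$, with $A_j$ and $A'_j$ members in fine class $j$. Suppose that $A$ fits in $\Lambda$ and that*

1. *$A$ and $A'$ have equally many members in every coarse class;*
2. *$A_j\le(1+\delta)A'_j$ for every fine class $j$;*
3. *the sum of the small members of $A'$ is at most $1+\delta$ times that of $A$.*

*Then $A'$ fits in $1+17\delta$.*

**Proof:** Fix an assignment of $A$ with loads at most $\Lambda$. Let $x_j=\max\{A_j-A'_j,0\}$. Condition 2 gives $x_j\le\delta A_j$.

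We first *mark* exactly $x_j$ members of $A$ in each fine class $j$, with at most two marks per processor. Consider a network with the following arcs:

* from the source to each fine class $j$, with capacity $x_j$;
* from each class to each of its members in $A$, and from each such member to its processor, with capacity 1;
* from each processor to the sink, with capacity 2.

Send $x_j/A_j\le\delta$ units through each member of class $j$. A processor holds at most $\Lambda/\delta\le2k$ large members, so this flow is feasible. It saturates the source arcs. Hence an integral flow also saturates them, and we mark the members that it uses.

Class $j$ has $\min\{A_j,A'_j\}$ unmarked members. Replace them by distinct members of $A'$ from the same fine class. By condition 1, each coarse class now has as many unused members of $A'$ as marked members of $A$. Replace the marked members by these.

All large members of $A'$ are now placed. If the large members of $A$ on a processor summed to $y$, their replacements sum to at most $(1+\delta)y+2\delta$. Together with condition 3, this bounds the sum of all of $A'$ by $((1+\delta)\Lambda+2\delta)p$.

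Remove the small members of $A$ and add those of $A'$ greedily. All loads are then at most $(1+\delta)\Lambda+3\delta\le1+17\delta$. ∎

The key in this section consists of the frontier and the following statistics of the closed parts:

* the exact number of labels in each coarse class;
* the rounded number of labels in each fine class, that is, the rounded total of its indicator function;
* the rounded total of the small labels.

Outside its key, each entry also carries the list of large labels of its closed parts and the exact total of their small labels.

**The CountedCuts Algorithm:**
**Input:** A scaled monotone tree, its hierarchy, $p$ and $k$.
**Output:** A schedule, or failure if some table is empty.

1. **for** each cluster $X$, children first, **do**
   * form all candidates;
   * discard those with a label above $\Lambda$ or a rounded total above $2pk$;
   * **if** $X$ is light, discard those in which a closed part has a large label;
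   * keep one candidate for each remaining key.
2. **for** each root entry **do**
   * schedule its large labels within a factor $1+\delta$ of optimal, using [JR23], and let $M$ be the makespan;
   * give it the *score* $\max\{M,\ \delta+\frac1p\sum_F\lambda(F)\}$.
3. Recover the fragments of an entry of least score. Place those with large labels as in Step 2, add the others greedily by label, and **return** the schedule.

**Lemma 7** *For the right guess, CountedCuts returns a schedule with response time at most $1+19\delta$.*

**Proof:** By Lemma 3, $C^*$ has at most $\Lambda pk$ large labels, and its small labels sum to at most $\Lambda p$. Since $(1+\delta)\Lambda\le2$, inequality (3) bounds all its rounded totals by $2pk$. By Lemma 3 again, $C^*\cap X$ passes every test in Step 1.

The outcome of these tests depends only on the key and on the newly created labels. By the composition property and induction, the table of every $X$ contains the key of $C^*\cap X$.

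Let $C$ be the root entry with the key of $C^*$. Let $A$ be the labels of $C^*$ and $A'$ those of $C$. Equality of the keys gives condition 1 of Lemma 6, and together with (3) it gives conditions 2 and 3. So $A'$ fits in $1+17\delta$, and the score of $C$ is at most
$$\max\{(1+\delta)(1+17\delta),\ 1+18\delta\}\le1+19\delta .$$
By (2) and the greedy bound, the response time in Step 3 is at most the least score. ∎

**Theorem 2** *On operator trees, CountedCuts has performance ratio at most $1+\epsilon$ and runs in time*
$$n(\epsilon^{-1}\log n)^{O(1)}+p^{O(1/\epsilon)}+2^{O(\epsilon^{-1}\log^2(1/\epsilon))}.$$

**Proof:** The ratio is at most $(1+19\delta)(1+\delta)\le1+21\delta\le1+\epsilon$.

The children of a light cluster are light. In the table of a light cluster, all counts are zero and all lists are empty, so there are at most $2D^3$ entries. The light clusters therefore take time $n(k\log n)^{O(1)}$ altogether. This bound also covers preprocessing and Step 3, which is run once per trial.

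In the table of a heavy cluster, each fine count is at most $2pk$, so each coarse count is at most $2pk^2$. The number of entries is thus at most
$$Z=2D^{K+3}(2pk^2+1)^{2k}.$$
There are at most $(H+1)pk^2$ heavy clusters. Each has at most $Z^2$ candidates, and each candidate takes time $(pk\log n)^{O(1)}$.

Step 2 reads only the stored lists and totals, so it takes time $Z\,(2^{O(k\log^2k)}+(pk)^{O(1)})$. Summed over all trials, the running time is
$$n(k\log n)^{O(1)}+p^{O(k)}(k\log n)^{O(k\log k)}.$$

A product of two numbers is at most the sum of their squares. So the second term is at most $p^{O(k)}+(k\log n)^y$ for some $y$ with $k\le y=O(k\log k)$. If $\log n\le y^2$, then
$$(k\log n)^y\le y^{3y}=2^{O(k\log^2k)}.$$
Otherwise $k\le y<\sqrt{\log n}$, and
$$(k\log n)^y\le(\log n)^{2\sqrt{\log n}}=O(n).$$
In both cases the stated bound follows. ∎

## 6 Using Bounded Treewidth and Spare Processors

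The tree structure served only to obtain the hierarchy and to treat light clusters cheaply. If we give up the latter, the method covers bounded treewidth as well.

**Theorem 3** *Fix $w$, and consider connected operator graphs of treewidth at most $w$. Let*
$$\tau=n(\epsilon^{-1}\log n)^{O(\epsilon^{-1}\log(1/\epsilon))},$$
*where the constants may depend on $w$. Let $L_{\rm OPT}$ be the optimum for $p$ processors. A schedule with response time at most $(1+\epsilon)L_{\rm OPT}$ can be found*

*(a) on $p$ processors, in time $p^{O(1/\epsilon)}\tau$;*

*(b) on $p+\lceil\epsilon p\rceil$ processors, in time $\tau$.*

**Proof:** For fixed $w$, a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$ can be computed in linear time [Bod96, BH98]. Attach each edge as a leaf below a bag containing its endpoints. Each bag receives $O(w^2)$ leaves, so copying bags makes the tree binary again with depth $O(\log n)$. Delete branches without edges and suppress nodes with one child. The result is a hierarchy with $O(n)$ clusters. Each boundary lies within one bag, so a cluster has $O(D^{3w+3})$ possible frontiers.

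Declare all clusters heavy, and let $C^*$ be the natural fragmentation of an optimal schedule. Lemma 3 now holds without monotonicity, and the proof of Lemma 7 is unchanged. Counting entries as in Theorem 2 gives (a).

For (b), drop the coarse counts from the keys. Drop the lists too, and recompute the labels of each root entry from its pointers. Run Steps 2 and 3 with $p+\lceil\epsilon p\rceil$ processors. Tables now have $(k\log n)^{O(k\log k)}$ entries, so the time is $\tau$.

Define $A$ and $A'$ as in Lemma 7. By (3), $A'_j\le(1+\delta)A_j$, and condition 3 of Lemma 6 still holds. Put $\min\{A_j,A'_j\}$ members of $A'$ from each fine class $j$ in the places of members of $A$ from that class. Add the small members of $A'$ greedily to the same $p$ processors. The loads are at most $(1+\delta)\Lambda+\delta\le1+17\delta$.

The unplaced members are each at most $\Lambda$, and they sum to at most $\delta(1+\delta)\Lambda p$. Pack them by first fit with capacity $\Lambda$. At most one of the processors used is at most half full, so $\lceil3\delta p\rceil\le\lceil\epsilon p\rceil$ processors suffice. The score is then bounded as in Lemma 7. ∎

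## 7 Lower Bounds for Paths

We now show that the exact counters reflect a difficulty of the problem itself.

**Definition 9** An instance of *Vector Subset Sum* consists of nonnegative integer vectors $a_1,\dots,a_m,b$ of dimension $d$. It asks whether $\sum_{i\in J}a_i=b$ for some set $J$. Its *unary size* is $N=m+\sum_i\|a_i\|_1$.

We assume that $m\ge1$ and that $b\le\sum_ia_i$ in every coordinate, since other instances are trivial.

**Lemma 8** *Given such an instance, let $h=d+1$. In time polynomial in $N+d$, one can construct an operator path with $p\le4N$ processors and $n\le3p$ nodes such that $L_{\rm OPT}\le60h+\frac12$ if the answer is yes, and $L_{\rm OPT}\ge60h+1$ otherwise.*

**Proof:** We first build a forest with integer weights, made of *chains* and of isolated nodes called *fillers*.

For each $i$, put $q_i=2\|a_i\|_1$ and $\ell_i=2q_i+1$. Chain $i$ is a path with $2\ell_i+1$ nodes and edges $e_1,\dots,e_{2\ell_i}$, in order. Its two end nodes weigh $32h$, and its inner nodes weigh $15h$. The $q_i$ edges $e_3,e_7,\dots,e_{4q_i-1}$ are *special*. For each $j\in\{1,\dots,d\}$, exactly $a_{ij}$ of them weigh $10h+j$, and another $a_{ij}$ weigh $10h-j$. All other edges weigh $10h$.

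There are $p=\sum_i(\ell_i+1)=2m+4\sum_i\|a_i\|_1$ processors and $p$ fillers:

* $2m$ fillers weigh $9h$;
* for each $j$, $2b_j$ fillers weigh $10h+j$ and $2b_j$ weigh $10h-j$;
* the remaining fillers weigh $10h$.

We claim that the forest has a schedule with response time at most $60h$ exactly when the answer is yes.

Suppose such a schedule exists, and consider its natural fragmentation. A chain fragment with three or more nodes has size at least $62h$ if it contains an end node, and at least $45h+18h$ otherwise. So only the following chain fragments occur. The last column uses the fact that every filler weighs at least $9h$.

| Fragment | Size | Most fillers on its processor |
|---|---|---|
| Single inner node | within $d$ of $35h$ | 2 |
| Single end node | $42h$ | 2, and then both weigh $9h$ |
| Pair of inner nodes | within $d$ of $50h$ | 1 |
| Pair with an end node | $57h$ | 0 |

All these sizes exceed $30h$, so no processor holds two chain fragments. Chain $i$ has at least $\ell_i+1$ fragments. By the choice of $p$, it has exactly that many, namely $\ell_i$ pairs and one single node. Moreover, every processor holds exactly one chain fragment.

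If the single node of chain $i$ is an inner node, the processors of that chain hold at most $2+(\ell_i-2)=\ell_i$ fillers. If it is an end node, they hold at most $2+(\ell_i-1)=\ell_i+1$. Since there are $p$ fillers, every single node is an end node and all bounds in the last column are attained. In particular, the single nodes take all fillers of weight $9h$. The other $p-2m$ fillers are matched one-to-one with the inner pairs.

Each chain therefore cuts either exactly its odd-numbered edges or exactly its even-numbered edges. Let $J$ be the set of chains of the first kind. Define the *room* of an inner pair as $60h$ minus its size.

Outside $J$, every inner pair has room $10h$. Within $J$, every inner pair pays for exactly one special edge, and every special edge is paid for by exactly two inner pairs. Thus, for each $j$, exactly $2\sum_{i\in J}a_{ij}$ pairs have room $10h+j$, and equally many have room $10h-j$.

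The total room is therefore $10h(p-2m)$, which is also the total weight of the matched fillers. No filler exceeds the room of its pair, so each equals it. Counting the fillers of weight $10h+j$ gives $\sum_{i\in J}a_{ij}=b_j$.

Conversely, given a solution $J$, cut the odd-numbered edges in the chains of $J$ and the even-numbered edges in the others. Give each chain fragment its own processor. The same counts show that the fillers can be placed with all loads at most $60h$. This proves the claim.

Finally, join the components end to end by edges of weight $1/(2n)$. This decreases no load and increases each by at most $1/2$. Loads in the forest are integers, so the lemma follows. ∎

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [SH90] says that there is no $\gamma>0$ for which 3-SAT can be decided in time $2^{O(z^{1-\gamma})}$, where $z$ is the number of variables plus clauses. We use it in place of the stronger Exponential Time Hypothesis, which has recently been refuted; see [MBD+26].

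**Theorem 4** *Consider deterministic algorithms that, given $\epsilon$, achieve ratio $1+\epsilon$ on operator paths with $n\le3p$.*

*(a) Unless FPT = W[1], none runs in time $f(\epsilon)n^{O(1)}$ for a computable function $f$.*

*(b) Under SH, none runs in time $2^{O((1/\epsilon)^\alpha)}n^{O((1/\epsilon)^{1-\gamma})}$ for constants $\alpha\ge1$ and $0<\gamma<1$.*

**Proof:** With $\epsilon=1/(122h)$ we have $(1+\epsilon)(60h+\frac12)<60h+1$. By Lemma 8, one run with $1/\epsilon=O(d)$ and $n=O(N)$ decides Vector Subset Sum. It remains to apply two standard encodings, which we include for completeness.

(a) Unary Vector Subset Sum is known to be W[1]-hard with parameter $d$ [GKO21]. To see this, reduce from Multicolored Clique, which is W[1]-hard [CFK+15]. Let the graph have nodes $1,\dots,\nu$ and $\kappa$ colors. Use a coordinate with target 1 for each color and each unordered pair of distinct colors. Use a coordinate with target $\nu$ for each ordered pair of distinct colors.

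A node $u$ of color $x$ gives a vector with 1 at $x$ and with $u$ at every $(x,y)$. An edge $uv$ with colors $x\ne y$ gives a vector with 1 at $\{x,y\}$, $\nu-u$ at $(x,y)$ and $\nu-v$ at $(y,x)$. All other entries are zero.

A solution selects one node per color and one edge per pair of colors. The ordered coordinates say precisely that the selected edges join the selected nodes. Here $d=O(\kappa^2)$ and $N$ is polynomial, which proves (a).

(b) Take a 3-SAT formula, and use one position for each variable and each clause. Each literal gives a 0–1 vector with ones at its variable and at the clauses containing it. Each clause gives two copies of the unit vector at its position. The target is 1 at the variables and 3 at the clauses. It can be reached exactly when the formula is satisfiable.

Let $d=\lceil z^{1/(\alpha+1)}\rceil$. Divide the $z$ positions into $d$ blocks of at most $\lceil z/d\rceil$ positions, and read each block as a decimal number. In each position, the entries of all vectors sum to at most 5, so no carries occur. We obtain an equivalent instance of dimension $d$ with
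$$N\le2z+d\cdot10^{\lceil z/d\rceil}=2^{O(z/d)}.$$
The supposed algorithm would decide it in time
$$2^{O(d^\alpha+(z/d)d^{1-\gamma})}=2^{O(z^{1-\gamma/(\alpha+1)})},$$
contrary to SH. ∎

In particular, under SH the term $p^{O(1/\epsilon)}$ in Theorem 2 cannot be replaced by $p^{O((1/\epsilon)^{1-\gamma})}$.

## 8 Future Work

Theorem 1 gives ratio $4/3+\epsilon$ in nearly linear time for every number of processors. We do not know whether a ratio below $4/3$ is possible in that time. Theorem 4 also leaves room to reduce the exponent $O(1/\epsilon)$ by a subpolynomial factor.

All our results concern identical processors, pipelining edges and indivisible operators. It would be interesting to extend them to the problems with blocking edges or partitioned parallelism posed in [CHM95].
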